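# No Noise Prediction Without Learning Somewhere

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniform prior over target functions makes the noise unpredictable. We determine what is needed instead when prior knowledge takes the form of pairwise hints, such as monotonicity, invariance or smoothness. For every input distribution, predicting the noise level is polynomially equivalent to learning the target on some region of non-negligible probability. For Boolean targets we classify the closure properties that force this equivalence. If the noise may vary with the input, then for every Boolean class, detecting it takes at least the square root of the sample needed to learn the target everywhere. For monotone functions of $d$ bits, predicting a constant noise rate takes $\exp(\tilde\Theta(d^{1/3}))$ examples, while learning takes $\exp(\tilde\Theta(d^{1/2}))$.

**Keywords:** No Free Lunch, Noise Prediction, Hints, Sample Complexity.

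**How much of the target must be learned before its noise can be measured?**

| Task | Logarithm of the sample size |
|---|---|
| Learn the target everywhere (known) | $d^{1/2}$ |
| Learn the target somewhere | $d^{1/3}$ |
| Predict the noise rate | $d^{1/3}$ |

*Table 1: Monotone functions of $d$ uniform bits, at a small fixed accuracy and up to factors of $\log d$.*

## 1 Introduction

Magdon-Ismail (2000) showed that, under a uniform prior over targets, data at distinct inputs leave a prior on the noise unchanged. He concluded that some information about the target is indispensable, and suggested hints (Abu-Mostafa, 1995), (Sill & Abu-Mostafa, 1997) as a way to supply it. This leaves open how much information is enough.

Later work answers the question for particular classes. The noise variance can be estimated faster than the target for linear models (Kong & Valiant, 2018) and for smooth functions (Shen, Gao, Witten, & Han, 2020), (Aronow & Lopatto, 2026). Testing has been compared with learning under worst case input distributions (Blais, Ferreira Pinto, & Harms, 2021). In classification, the usual method measures the noise at *anchor points*, where the true label is nearly certain (Scott, Blanchard, & Handy, 2013), (Liu & Tao, 2016), and it has been asked whether these can be dispensed with (Xia et al., 2019). We know of no earlier characterization of the cost of noise prediction that covers general hints and a given input distribution.

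Here we give one. Say that a target is *learned somewhere* if the learner names a region of non-negligible probability and predicts accurately on it. The noise can then be read off from the residuals in that region. Our main result is the converse. For a class defined by pairwise hints, *any* noise predictor that uses $n$ examples implies that the target can be learned, from polynomially many examples, on a region of probability at least $1/(20n)$. For real valued targets, the predictor must be accurate to an inverse power of $\log n$, and some such loss is unavoidable.

Section 2 treats monotone functions as an example, and section 3 defines the two tasks. Section 4 proves the main results, first for Boolean and then for real valued targets. Section 5 discusses their scope. The proofs for the example are in the appendix.

## 2 An Example Using Monotone Functions

Let $f:\{0,1\}^d\to\{0,1\}$ be monotone, let the inputs be uniform, and let each label be flipped with unknown probability $\eta\le 1/4$. Learning $f$ to a small fixed error takes $\exp(\tilde\Theta(\sqrt d))$ examples (Bshouty & Tamon, 1996), (Blum, Burch, & Langford, 1998). Testing monotonicity from random examples takes as many (Black, 2024).

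The noise is far cheaper. Let $N(\epsilon)$ be the number of examples needed to predict $\eta$ to within $\epsilon$, and put $\ell=\log(1/\epsilon)$. For large $d$ and $e^{-d}\le\epsilon\le 1/10$, theorems 6.1 and 6.2 give

$$c\,(d\ell^2)^{1/3}\;\le\;\log N(\epsilon)\;\le\;C\,(d\ell^2\log^2 d)^{1/3}. \tag{1}$$

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

Informally, the exponent arises as follows. A sample of size $n$ reaches about $\sqrt{d\log n}$ layers of the cube. If a monotone function still looks random to $n$ examples, its log odds must rise by about $(\log n)/d$ per layer. Once $(\log n)^{3/2}$ exceeds $\sqrt d$, it cannot stay uncertain on all the layers reached.

The estimator behind (1) never fits a hypothesis. It solves a quadratic equation in three estimated moments. Yet the informal argument suggests that it begins to work just when part of the target becomes learnable. We now show that this is forced.

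## 3 Problem Set Up

Inputs are drawn independently from a known distribution $\mu$ on a finite set $\mathcal X$. None of our bounds depends on $|\mathcal X|$. The target belongs to a class $\mathcal F$, and there are two noise models.

* **Boolean.** Here $f:\mathcal X\to\{0,1\}$, and $y$ is $f(x)$ flipped with probability $\eta\in[0,1/4]$. The noise level is $\eta$.
* **Real valued.** Here $f:\mathcal X\to[0,1]$, and $y-f(x)$ is centered Gaussian with variance $\sigma^2\in[1,2]$. The noise level is $\sigma^2$.

Procedures may be randomized, and $0<\epsilon\le1/4$.

**Definition 3.1** *$N(\epsilon)$ is the least $n\ge1$ for which some estimator, given $n$ examples, is within $\epsilon$ of the noise level with probability at least $2/3$, for every $f\in\mathcal F$ and every level.*

For $A\subseteq\mathcal X$ and $h:A\to[0,1]$, put $\operatorname{err}(A,h)=E[(h(x)-f(x))^2\mid x\in A]$.

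**Definition 3.2** *$L(\epsilon)$ is the least $m$ for which some learner, given $m$ noisy examples, outputs $(A,h)$ with $\mu(A)\ge 1/m$ and $\operatorname{err}(A,h)\le\epsilon$ with probability at least $9/10$, for every $f\in\mathcal F$ and every level.*

**Definition 3.3** *A Boolean pairwise hint forbids one value of a pair $(f(x),f(x'))$. A real pairwise hint is a constraint $f(x)-f(x')\le b$, with $b\ge0$. A hint class consists of all functions obeying a given collection of such hints.*

Monotonicity in any partial order and invariance under any transformations are covered. In the real case, so is any modulus of continuity in any metric.

In the Boolean model we may round $h$ to $\{0,1\}$, which multiplies the error by at most 4. After doing so,

$$E[(y-h(x))^2\mid x\in A]=\begin{cases}\eta+(1-2\eta)\operatorname{err}(A,h)&\text{(Boolean)},\\ \sigma^2+\operatorname{err}(A,h)&\text{(real)}.\end{cases} \tag{2}$$

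Given $M$ pairs $(A,h)$ with $\mu(A)\ge\alpha$, the Chernoff and Bernstein inequalities show that

$$C\log(2M)/(\alpha\epsilon^2) \tag{3}$$

fresh examples estimate all the quantities (2) to within $\epsilon$, with probability at least $0.98$. The case $M=1$ is the anchor point method. It gives, for every class,

$$N(5\epsilon)\le C\,L(\epsilon)/\epsilon^2. \tag{4}$$

Our task is to reverse (4).

## 4 No Noise Prediction Without Learning

After enough examples, the values of a posterior draw at fresh inputs are nearly independent. If they are also uncertain almost everywhere, we will combine several draws into a legitimate target that imitates extra noise. A successful noise predictor rules this out, so the posterior must be confident somewhere.

### 4.1 Decoupled Priors

Let $\bar{\mathcal F}$ be $\mathcal F$ rounded to a set of $q$ output values, with rounding error at most $\epsilon$. In the Boolean case, $\bar{\mathcal F}=\mathcal F$ and $q=2$. Write $H$ for entropy.

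**Definition 4.1** *A prior $\pi$ on $\bar{\mathcal F}$ is $(n,\gamma)$-decoupled if*

$$E_{x_1,\dots,x_n}\Big[\sum_{i=1}^n H(f(x_i))-H(f(x_1),\dots,f(x_n))\Big]\le\gamma. \tag{5}$$

The bracket is the Kullback–Leibler divergence of the joint law from the product of its marginals. The entropy step in the next proof is the pinning argument of (Montanari, 2008), (Raghavendra & Tan, 2012).

**Lemma 4.2** *Suppose that for every $(n,\gamma)$-decoupled prior $\pi$ there is a set $A$ with $\mu(A)\ge\alpha$ and $E[\operatorname{Var}_\pi f(x)\mid x\in A]\le\epsilon$. Let $J=\lceil100n^2\gamma^{-1}\log q\rceil$.*

*(a) Some learner, given $J$ noiseless examples of any $f\in\bar{\mathcal F}$, achieves $\mu(A)\ge\alpha$ and $\operatorname{err}(A,h)\le100\epsilon$ with probability at least $0.98$.*

*(b) $L(C\epsilon)\le CJ\log q/(\alpha\epsilon^2)$.*

PROOF: Draw $f$ from any prior. Let $H_j$ be the conditional entropy of $f(x_{j+1})$ given $x_{j+1}$ and $j$ noiseless examples. This sequence is nonincreasing and lies in $[0,\log q]$. By the chain rule, the left side of (5) for the posterior after $j$ examples has expectation

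$$\sum_{i=0}^{n-1}(H_j-H_{j+i}).$$

The sum of these quantities over $j<J$ telescopes to at most $n^2\log q$. One of them is therefore at most $\gamma/100$. For that $j$, the posterior is decoupled with probability at least $0.99$.

When it is, output its set $A$ and its mean $h$. The posterior expectation of the error is at most $\epsilon$. By Markov's inequality, the overall success probability is at least $0.98$.

This holds for every prior. An output matters only through the set of targets on which it succeeds, so the game between target and learner is finite. The minimax theorem gives (a).

For (b), draw $J$ inputs and a random seed, and run the learner of (a) on all $q^J$ labelings. Keep the outputs with $\mu(A)\ge\alpha$. With probability at least $0.98$, one has error at most $C\epsilon$ for the unrounded target. Use (3) to select the output with the smallest estimate of (2). This adds at most $4\epsilon$ to the error. ■

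An operation $\Phi$ with $K$ arguments acts on functions pointwise, giving $x\mapsto\Phi(f_1(x),\dots,f_K(x))$. Distances between laws are in total variation.

**Lemma 4.3** *Let $\pi$ be $(n,1/(200K))$-decoupled, and let $f_1,\dots,f_K$ be independent draws from it. Consider two experiments, with targets $\Phi_0(f_1,\dots,f_K)$ and $\Phi_1(f_1,\dots,f_K)$, each at its own noise level. Suppose their laws of $y$ given $x$ are within $1/(20n)$, except on a set of inputs of probability at most $1/(20n)$. Then their laws of $n$ examples are within $1/5$.*

PROOF: Replace the array $(f_j(x_i))$ by one with the same marginals whose entries are independent given the inputs. The divergence incurred is at most $K/(200K)$. By Pinsker's inequality, each experiment changes by at most $1/20$. The examples are now independent, and the two laws of one example are within $1/(10n)$. The total is at most $2/20+1/10$. ■

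If both targets always lie in $\mathcal F$ and the levels differ by $\Delta$, it follows that $N(\Delta/3)>n$. Indeed, a successful estimator would separate the two laws by at least $1/3$.

### 4.2 Boolean Functions

#### 4.2.1 Noise That Varies With the Input

In this case no assumption on the class is needed.

**Theorem 4.4** *Let $\mathcal F$ be any Boolean class, let $n\ge1/\epsilon$, and allow any flip probability $\eta(x)\in[0,1/4]$. Suppose that a test on $n$ examples distinguishes $\eta\equiv0$ from $E\eta(x)\ge\epsilon$ with probability at least $2/3$, for every target. Then $\mathcal F$ can be learned on all of $\mathcal X$, to error $C\epsilon$ with probability $0.98$, from $Cn^2$ noiseless examples.*

PROOF: Let $\pi$ be $(n,1/200)$-decoupled, with mean $a(x)$, and put $v=E[a(x)(1-a(x))]$. By lemma 4.2(a), it suffices to show that $v\le100\epsilon$. Suppose not.

Give the target $f$ the noise $\eta_f=|f-a|/4$. The pairs $(x_i,f(x_i))$ are within $1/20$ of independent pairs. For independent pairs, this noise leaves $\Pr[y=1\mid x]$ equal to $a(x)$. Hence the noisy and noiseless data laws are within $1/10$.

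Let $S=\sum_i|f(x_i)-a(x_i)|$. For independent pairs, $S$ has mean $2nv$ and variance at most $nv$. Chebyshev's inequality therefore gives $\Pr[S\le nv]\le0.01+0.05$ under $\pi$. For a fixed $f$ with $E\eta_f<\epsilon$, Markov's inequality gives $\Pr[S\le nv]\ge0.96$. Such targets have prior probability at most $1/16$.

The test thus reports noise with probability at least $5/8$ under one law and at most $1/3$ under the other, a contradiction. ■

The square is optimal. For all functions on $M$ equally likely inputs and a small fixed $\epsilon$, repeated inputs reveal noise after $O(\sqrt M)$ examples, while learning takes $\Omega(M)$.

#### 4.2.2 Constant Noise

Now the imitated noise must have the same rate at nearly every input, to within $O(1/n)$, although the prior's bias varies from input to input. Moreover, we may only use operations that respect the hints. Reshaping a bias by a monotone operation goes back to Moore and Shannon (1956). We need a version that can be tuned exactly.

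Let $b_1,b_2,\dots$ be independent bits with mean $a\in(0,1)$, and put

$$W=\sum_{i\ge1}2^{-i}b_i,\qquad u(a,t)=\Pr[W\ge t],\qquad z=\log(1/a).$$

**Lemma 4.5** *Let $I\subset(0,1)$ be an interval, and let $\nu:I\to[2,\infty)$ be differentiable with $z\,d\nu/dz\ge2$. There is a nonincreasing $t:I\to[1/2,1)$ with $u(a,t(a))=a^{\nu(a)}$. Also, for each fixed $t\in[1/2,1)$, the function $a+(1-a)u(a,t)$ is $4$-Lipschitz.*

PROOF: Fix $t\in[1/2,1)$ and take its binary expansion with infinitely many zeros. Let $r_s$ count the ones before the $(s+1)$st zero, and put $j=r_0\ge1$. Splitting according to the first digit where $W$ and $t$ differ,

$$u=\sum_{s\ge0}a^{r_s+1}(1-a)^s,\qquad a^{j+1}\le u\le a^j.$$

Differentiating and dropping the negative terms gives

$$a\,\partial_a u\le(j+1)u+\sum_{r\ge1}\ \sum_{s:\,r_s\ge j+r}a^{r_s+1}(1-a)^s.$$

The inner sum is at most the probability that $W$ agrees with $t$ through the $(j+r)$th one of $t$. That prefix contains a zero, so the probability is at most $a^{j+r}(1-a)$. The double sum is thus at most $a^{j+1}\le u$. Since $u$ increases with $a$,

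$$0\le a\,\partial_a u\le(j+2)u. \tag{6}$$

In particular $(1-a)\partial_a u\le(j+2)(1-a)a^{j-1}\le3$, which proves the Lipschitz claim.

Write $u(a,t)=a^{\nu_t(a)}$. Then $\nu_t\ge j$, and (6) reads $\nu_t+z\,d\nu_t/dz\le j+2$. So $z\,d\nu_t/dz\le2$, and $\nu-\nu_t$ is nonincreasing in $a$.

The law of $W$ is atomless with full support, and $u(a,1/2)=a$. Hence $u(a,t(a))=a^{\nu(a)}$ defines a unique $t(a)\in[1/2,1)$. For $a'>a$, the preceding paragraph gives $u(a',t(a))\le (a')^{\nu(a')}$. Therefore $t(a')\le t(a)$. ■

A Boolean operation $\omega$ is *idempotent* if $\omega(b,\dots,b)=b$. It is *self-dual* if complementing all its arguments complements its value. We use three facts from Post's classification (Post, 1941), tabulated in (Böhler, Creignou, Reith, & Vollmer, 2003).

* **(P1)** If $\omega$ is idempotent and is not a conjunction or disjunction of one or more of its arguments, then one of the following can be composed from $\omega$:
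$$\operatorname{maj}(b_0,b_1,b_2),\quad b_0\oplus b_1\oplus b_2,\quad b_0\vee(b_1\wedge b_2),\quad b_0\wedge(b_1\vee b_2). \tag{7}$$
* **(P2)** Every monotone self-dual operation can be composed from $\operatorname{maj}$.
* **(P3)** Every monotone idempotent operation $\Phi\ge b_0$ can be composed from $b_0\vee(b_1\wedge b_2)$.

**Lemma 4.6** *Fix $\epsilon$ and an operation in (7). There is $\zeta\in(0,1/4]$ such that, for every $n$, one can compose from it two operations $\Phi_0,\Phi_1$ of $K\le Cn^2/\epsilon$ bits with the following property. On independent bits of any common mean $a\in[\epsilon,1-\epsilon]$, the law of $\Phi_1$ is within $1/(20n)$ of the law of $\Phi_0$ flipped with probability $\zeta$.*

*We may take $\zeta\ge c\epsilon^5$ for the first two operations, and $\zeta\ge\exp(-C\log^2(1/\epsilon))$ for the other two.*

PROOF: For parity, let $\zeta=1/4$, and let both operations be the parity of an odd number $K\ge\epsilon^{-1}\log(20n)$ of bits. Then $|1-2E\Phi_0|\le(1-2\epsilon)^K$, which suffices. The fourth operation is dual to the third. It remains to treat the third, for which we put $I=[\epsilon,1-\epsilon]$, and majority, for which we put $I=[1/2,1-\epsilon]$.

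*Two bias profiles.* On $I$ we have $z\ge\epsilon$. Define

$$\nu_0=3+3\log(z/\epsilon),\qquad \phi_0=a+(1-a)a^{\nu_0},\qquad \phi_1=\phi_0+\zeta(1-2\phi_0). \tag{8}$$

Then $\phi_1=a+(1-a)a^{\nu_1}$, where

$$\nu_1=\nu_0-\frac{\log(1+\zeta\psi)}{z},\qquad \psi=\frac{1-2\phi_0}{(1-a)a^{\nu_0}}.$$

Let $u_*=\min_I a^{\nu_0}$. Since $\nu_0\le C/\epsilon$, we have $|\psi|\le1/(\epsilon u_*)$ and $|d\psi/dz|\le C/(\epsilon^2u_*)$. Taking $\zeta=c\epsilon^2u_*$ makes both $|\nu_1-\nu_0|$ and $|z\,d(\nu_1-\nu_0)/dz|$ at most 1. Lemma 4.5 then applies to $\nu_0$ and $\nu_1$, giving nonincreasing thresholds $t_0,t_1$. For majority $u_*\ge\epsilon^3/8$, and otherwise $u_*\ge\exp(-C\log^2(1/\epsilon))$.

*The operations.* Take bits $b_0,\dots,b_R$ and an odd number $k$ of further bits, with average $\hat a$. Let $\tilde a$ be the point of $I$ nearest to $\hat a$, and set

$$\Phi_i=b_0\vee\mathbf 1\Big\{\sum_{r=1}^R2^{-r}b_r\ge t_i(\tilde a)\Big\}. \tag{9}$$

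This is monotone, idempotent and at least $b_0$, so (P3) applies.

For majority, use (9) when $\hat a>1/2$, and define the other values by self-duality. Both pieces are monotone. The lower piece is at most $b_0$ and the upper piece is at least $b_0$. The whole operation is therefore monotone, and (P2) applies.

*Their means.* Replacing the finite sum in (9) by $W$ changes the result with probability at most $(1-\epsilon)^R$. By lemma 4.5, the conditional mean of (9) given $\hat a$ is therefore within $4|\hat a-a|+(1-\epsilon)^R$ of $\phi_i(\tilde a)$.

By (8), $\phi_1(\tilde a)$ is exactly $\phi_0(\tilde a)$ after a flip of probability $\zeta$. The same holds for the dual piece, because flipping commutes with complementation. The two laws are thus within $4/\sqrt k+2e^{-\epsilon R}$. Take $R=\lceil\epsilon^{-1}\log(80n)\rceil$ and $k=(160n)^2+1$. ■

**Theorem 4.7 (No Noise Prediction Without Learning Somewhere)** *For every Boolean hint class and every input distribution,*

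$$L(\epsilon)\le C\,N(c\epsilon^5)^5/\epsilon^3. \tag{10}$$

*More generally, let $\omega$ be an idempotent Boolean operation.*

*(a) If $\omega$ is not a conjunction or disjunction of one or more of its arguments, then every class closed under $\omega$ satisfies (10), with $\exp(-C\log^2(1/\epsilon))$ in place of $c\epsilon^5$.*

*(b) Otherwise, there are classes closed under $\omega$, and input distributions, for which $N(\epsilon)\le C/\epsilon^2$ for all $\epsilon$ while $L(1/32)$ is arbitrarily large.*

PROOF: A hint class is closed under majority: if the majority of three functions shows a forbidden pair of values, so does one of the three. In case (a), the class is closed under an operation in (7), by (P1).

Take $\zeta$ from lemma 4.6, suppose that $n=N(\zeta/3)$ is finite, and take the corresponding $\Phi_0,\Phi_1,K$. Let $\pi$ be any $(n,1/(200K))$-decoupled prior, and put

$$A=\{x:\operatorname{Var}_\pi f(x)\le\epsilon\}. \tag{11}$$

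Outside $A$, the mean of $f(x)$ lies in $[\epsilon,1-\epsilon]$. If $\mu(A)\le1/(20n)$, lemma 4.3 applies to $\Phi_0$ with noise $\zeta$ and $\Phi_1$ with no noise. This contradicts the choice of $n$.

So lemma 4.2 applies with $\alpha=1/(20n)$ and $J\le Cn^4/\epsilon$. It gives $L(C\epsilon)\le Cn^5/\epsilon^3$. Rescaling $\epsilon$ proves (10) and (a).

For (b), by duality it suffices to treat conjunctions. An input consists of a uniform tag $j\in\{1,2\}$ and $d$ bits that, given the tag, are independent with mean $2^{-j}$. Let $\mathcal F$ consist of the nonempty conjunctions of these bits.

For a conjunction of $k$ bits, put $\theta=2^{-k}$ and $\rho=1-2\eta$. Then $m_j=E[1-2y\mid j]=\rho(1-2\theta^j)$, and

$$\rho=(m_2-m_1)+\sqrt{(m_2-m_1)^2+m_1^2}.$$

This is Lipschitz in $(m_1,m_2)$, so $N(\epsilon)\le C/\epsilon^2$.

Now let the target be a uniformly chosen single bit $x_i$. The functions $\xi_i=x_i-2^{-j}$ are orthogonal in $L^2(\mu)$, with $\|\xi_i\|\le1/2$ and $|\xi_i|\ge1/4$. Given $(A,h)$, put $\tilde h=(h-2^{-j})\mathbf 1_A$. Then

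$$\mu(A)\operatorname{err}(A,h)\ge\mu(A)/16-2\langle\tilde h,\xi_i\rangle.$$

Error at most $1/32$ requires $\langle\tilde h,\xi_i\rangle\ge\mu(A)/64$. Since $\|\tilde h\|^2\le\mu(A)$, Bessel's inequality allows this for at most $1024/\mu(A)$ indices $i$.

With its inputs and seed fixed, a learner using $m$ examples has at most $2^m$ outputs. Its success probability is therefore at most $1024\,m2^m/d$. Hence $L(1/32)\to\infty$ as $d\to\infty$. ■

### 4.3 Extension to Real Valued Functions

A real hint class is closed under every $\Phi:[0,1]^K\to[0,1]$ that is nondecreasing and $1$-Lipschitz in the maximum norm. Indeed, if $v_i\le v_i'+b$ for all $i$, then $\Phi(v)\le\Phi(\min(v'+b,1))\le\Phi(v')+b$.

Gaussian noise changes only the second cumulant. To imitate it with a weighted sum of independent draws, we need weights whose second power sum moves while the others stay fixed.

**Lemma 4.8** *Let $R\ge2$ and $\tau_0=1/(25R^4)$. There are continuously differentiable $w_1,\dots,w_R:[0,\tau_0]\to[0,1]$ with $|w_r'|\le3R^3$ and*

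$$\sum_r w_r(\tau)^j=\sum_r w_r(0)^j+\tau\mathbf 1\{j=2\},\qquad 1\le j\le R. \tag{12}$$

PROOF: Let $T$ be the Chebyshev polynomial on $[0,1]$, so that $T(w)=\cos R\theta$ when $2w-1=\cos\theta$. Put $DP=(P(w)-P(0))/w$. By Markov's inequality for derivatives, $D$ has norm at most $2R^2$ on polynomials of degree at most $R$, in the supremum norm on $[0,1]$.

Define $T_\tau=\exp(-\tau D^2/2)T$. Then $\|T_\tau-T\|\le e^{2/25}-1<1/10$. So $T_\tau$ alternates in sign at the extrema of $T$, and has $R$ simple roots $w_r(\tau)\in(0,1)$.

At a root, $|\cos R\theta|\le1/10$. Bernstein's inequality for trigonometric polynomials gives $|\partial_\theta(T_\tau-T)|\le R/10$. Thus $|\partial_\theta T_\tau|\ge R/2$ and $|\partial_wT_\tau|\ge R$ there. Since $\|\partial_\tau T_\tau\|\le3R^4$, implicit differentiation bounds $w_r'$.

Finally, $T_\tau$ is the polynomial part of $T(w)e^{-\tau/(2w^2)}$. Hence, as $w\to\infty$,

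$$\sum_r\log\frac{1-w_r(\tau)/w}{1-w_r(0)/w}=-\frac{\tau}{2w^2}+O(w^{-R-1}).$$

Comparing coefficients gives (12). ■

**Theorem 4.9** *For every real hint class, every input distribution and every $n\ge2$,*

$$N\!\left(\frac{c\,\epsilon^3}{\log^6n}\right)\le n\quad\Longrightarrow\quad L(\epsilon)\le\frac{C\,n^5\log^2(n/\epsilon)}{\epsilon^2}.$$

PROOF: *The operations.* Take arguments $u_1,\dots,u_R$ and $k$ further arguments. Let $\bar u$ be the average of the latter, and let $\hat v$ be the larger of $\epsilon$ and their empirical variance. With $\kappa=1/(R+2/\epsilon)$, define

$$\Phi_i=\kappa\Big[\sum_{r=1}^Rw_r(i\epsilon\tau_0/\hat v)\,u_r+\frac{\bar u}{\epsilon}\Big],\qquad i=0,1.$$

The derivative of the sum in any of the $k$ further arguments has absolute value at most

$$R\cdot3R^3\cdot\frac{\tau_0}{\epsilon}\cdot\frac2k\le\frac1{\epsilon k}.$$

The term $\bar u/\epsilon$ compensates for it. So the partial derivatives of $\Phi_i$ are nonnegative and sum to at most 1, almost everywhere. Its values lie in $[0,1]$, and it preserves the class.

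*One example.* Let the arguments be independent, with a common law of variance $v>\epsilon$. Condition on the last $k$, and put

$$\Delta=\kappa^2\epsilon\tau_0,\qquad \Delta'=\Delta v/\hat v\le1/16.$$

Let $Z,Z'$ be independent standard Gaussians. By (12), $U=\Phi_1$ and $V=\Phi_0+\sqrt{\Delta'}Z'$ have the same first $R$ cumulants, and hence the same first $R$ moments.

We use the standard moment comparison for Gaussian mixtures (see Wu & Yang, 2020). Expanding in Hermite polynomials and applying Cauchy–Schwarz bounds the distance between $U+Z$ and $V+Z$ by

$$\Big(\sum_{j>R}\frac{(EU^j-EV^j)^2}{j!}\Big)^{1/2}\le C2^{-R}.$$

Here we used $|EU^j|\le1$ and $|EV^j|\le2^j(1+4^{-j}\sqrt{j!})$.

Changing the Gaussian variance from $1+\Delta'$ to $1+\Delta$ costs at most $|\Delta-\Delta'|\le|\hat v-v|$, whose expectation is at most $C/\sqrt k$. Take $R=\lceil C\log n\rceil$ and $k=\lceil Cn^2\rceil$. Then $\Phi_1$ with noise variance $1$ and $\Phi_0$ with noise variance $1+\Delta$ give laws within $1/(20n)$. Also $\Delta\ge c\epsilon^3/\log^6n$.

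*The learner.* Suppose $N(\Delta/3)\le n$. Round the class to a grid of spacing $1/\lceil20n/\epsilon\rceil$, and choose a representative in $\mathcal F$ for each rounded function. Put $K=R+k$, let $\pi$ be $(n,1/(200K))$-decoupled, and define $A$ by (11).

If $\mu(A)\le1/(20n)$, lemma 4.3 puts the two data laws within $1/5$. Replacing the rounded draws by their representatives puts both targets in $\mathcal F$. It changes each law by at most $1/20$, because $\Phi_i$ is $1$-Lipschitz. The distance is then at most $3/10<1/3$, a contradiction.

So lemma 4.2 applies with $\alpha=1/(20n)$ and $J\le Cn^4\log(n/\epsilon)$. Rescaling $\epsilon$ finishes the proof. ■

The required accuracy must decrease with $n$. With no hints at all, boundedness alone allows $\sigma^2$ to be estimated to accuracy $O(\log\log n/\log n)$ (Kotekal, 2024), although nothing can be learned anywhere when $\mu$ is diffuse enough.

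## 5 Discussion

The uniform prior is the extreme case of a general obstruction. Whenever pairwise hints leave the target uncertain nearly everywhere, the uncertainty can be shaped into an imitation of noise without violating any hint. Inequality (4) and theorems 4.7 and 4.9 show that this is the only obstruction, up to the stated losses. For hint classes, finding an anchor region is therefore a universal method of noise prediction.

The results also measure what is gained by assuming constant noise. Without that assumption, theorem 4.4 limits the saving over learning to a square root. With it, (1) shows that the saving can be superpolynomial.

We have not optimized the polynomials. The learner of lemma 4.2 uses knowledge of $\mu$ and need not be computationally efficient. Whether an efficient noise predictor yields an efficient learner is open, as is the factor $\log^{2/3}d$ between the two sides of (1).

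## 6 Appendix

### 6.1 Hiding Noise in a Monotone Function

The construction is a two-sided version of the random formulas of (Talagrand, 1996), (Blum, Burch, & Langford, 1998).

**Theorem 6.1** *Let $0<\eta<1/2$, and put*

$$b=(1-2\eta)\log(1/\eta),\qquad s=\big\lfloor\min\{d/400,\ (db^2/225)^{1/3}\}\big\rfloor.$$

*If $1\le n\le(3/2)^{s/2}/10$, there are two priors on monotone functions such that $n$ noiseless examples under one, and $n$ examples with flip probability $\eta$ under the other, have laws within $0.11$.*

PROOF: Identify inputs with subsets of $\{1,\dots,d\}$. Put $w=\sqrt{ds}\le d/20$, and call the layers $|k-d/2|\le w$ the band. Attach independent unit exponentials $\xi_T,\xi'_T$ to every set $T$ of size $s$. For $x$ in the band, let

$$f(x)=\mathbf 1\Big\{\min_{T\subseteq x}\xi_T\le\theta_{|x|}\min_{T\cap x=\emptyset}\xi'_T\Big\}.$$

Put $f=0$ below the band and $f=1$ above it. If $\theta_k$ is positive and nondecreasing, then $f$ is monotone.

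On layer $k$, the odds of $f=1$ are $\theta_k\binom ks/\binom{d-k}s$. The logarithm of the binomial ratio increases by at most $2s/(0.44d)\le5s/d$ per layer. So we can realize any profile whose log odds increase by at least $5s/d$ per layer.

Let $\rho=1-2\eta$, $\lambda=\operatorname{artanh}(1-\eta)/w$ and $g(k)=\tanh(\lambda(k-d/2))$. We use the two profiles $E[2f-1]=g$ and $E[2f-1]=\rho g$. In the band, $1-|g|\ge\eta$, so $1-\rho|g|\le3(1-|g|)$. The slopes of the two log odds are

$$2\lambda\qquad\text{and}\qquad\frac{2\rho\lambda(1-g^2)}{1-\rho^2g^2}.$$

Both are at least $2\rho\lambda/3\ge b/(3w)\ge5s/d$. Both profiles can therefore be realized, and noise $\eta$ turns the first into the second.

It remains to control dependence. Put $\beta=n^2(2/3)^s\le0.01$. By Hoeffding's inequality, except with probability $3\beta$, all inputs lie in the band, and any two share at most $0.3d$ ones and at most $0.3d$ zeros. For each input, a fraction at most $n(2/3)^s$ of the variables in either minimum is then shared with another input.

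Replace the shared variables by private independent copies. A minimum changes only if its old or new value occurs at a shared position. So the labels change with probability at most $4\beta$, and become independent. The two experiments then coincide. The total distance is at most $3\beta+8\beta$. ■

Taking $\eta=5\epsilon/2$ gives the lower bound in (1).

### 6.2 Predicting the Noise of a Monotone Function

We use the standard monotone coupling of two product measures and its Fourier expansion (see Lifshitz, 2020).

**Theorem 6.2** *For monotone functions with uniform inputs, $d\ge2$ and $\ell=\log(1/\epsilon)\le d$,*

$$\log N(\epsilon)\le C(d\ell^2\log^2d)^{1/3}.$$

PROOF: Put $\rho=1-2\eta$ and $G(x)=E[2y-1\mid x]=\rho(2f(x)-1)$. Fix $0<\delta\le1/2$, and let $p=(1-\delta)/2$. Draw the pairs $(x_i,x_i')$ independently, equal to $(0,0),(1,1),(0,1)$ with probabilities $p,p,\delta$.

Since $x\le x'$, monotonicity gives $(\rho+G(x))(\rho-G(x'))=0$. With $a=E[G(x')-G(x)]$ and $B=E[G(x)G(x')]$, this yields $\rho^2-a\rho-B=0$. As $a\le2\rho$, the larger root is $\rho$:

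$$\rho=\tfrac12\big(a+\sqrt{a^2+4B}\big). \tag{13}$$

Let $G_S$ and $G_S'$ be the coefficients of $G$ in the orthonormal Fourier bases for the laws of $x$ and $x'$. Both coefficient vectors have norm at most 1. The correlation of $x_i$ and $x_i'$ is $\theta=p/(1-p)\le e^{-2\delta}$, so

$$a=G'_\emptyset-G_\emptyset,\qquad B=\sum_S\theta^{|S|}G_SG_S'.$$

Dropping the sets larger than $D=\lceil\ell/\delta\rceil$ changes $B$ by at most $\epsilon^2$. There remain $M\le\min\{(d+1)^D,2^d\}$ sets.

Estimate each remaining coefficient from uniform examples by importance weighting. One weighted example has second moment

$$(1+\delta^2)^{d-|S|}(1-\delta^2)^{|S|}\le e^{\delta^2d}.$$

By Markov's inequality, $\lceil6Me^{\delta^2d}\epsilon^{-4}\rceil$ examples put both estimated vectors within $\epsilon^2$ in Euclidean norm, with probability at least $2/3$. Then $a$ and $B$ are known to within $C\epsilon^2$. Formula (13), with the positive part taken under the root, gives $\rho$ to within $C\epsilon$.

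Choose $\delta=\min\{1/2,(\ell\log d/d)^{1/3}\}$, using $M\le2^d$ when $\delta=1/2$. The logarithm of the sample size is then at most $C(d\ell^2\log^2d)^{1/3}$. Rescaling $\epsilon$ changes only the constant. ■
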